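# The Sample Complexity of Imitating an Arbitrary Demonstrator from One Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for imitation learning in continuing tasks assume that the demonstrator follows a fixed policy that mixes. We remove this assumption and determine the resulting sample complexity. The demonstrator may randomise, use memory, learn or drift, and the learner sees one trajectory without rewards. Consider a Markov decision process with $S$ states and diameter $D$, and write $\ell=\log(1/\delta)$. To sustain the demonstration's average reward to within $\epsilon$, with probability $1-\delta$,
$$\Theta\left(\frac{DS}{\epsilon}+\frac{D\sqrt{\ell(S+\ell)}}{\epsilon^2}\right)$$
demonstrated transitions are necessary and sufficient. No logarithms are hidden, and the number of actions does not appear. In particular, the $\epsilon^{-2}$ term grows only as $\sqrt S$. The lower bound holds even if the dynamics are known. The algorithm does not need them: it uses a batch of exploratory data whose size does not depend on $\epsilon$. If the guarantee is required only in expectation, the sample complexity is $\widetilde\Theta(DS/\epsilon)$.

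## 1 Introduction

Batch imitation learning (IL) asks for a good policy from two fixed datasets without rewards: a demonstration, and exploratory experience that describes the environment. Smith et al. (2023) analyse this problem under the average reward criterion. For a deterministic stationary expert with mixing time $t_E$, their algorithm uses $O(t_E^3(S+\log(1/\delta))/\epsilon^2)$ expert transitions. Its exploratory dataset grows as $\epsilon^{-8}$.

Many demonstrators are not of this kind. People remember, improve and tire, and deployed controllers are retrained in response to their own data. A log of such behaviour need not have a stationary distribution, a mixing time, or a fixed policy to estimate. It still has an average reward. We ask how long the log must be before a learner, who never sees a reward, can sustain that average indefinitely.

Copying the log does not solve this problem. The learner's transitions will turn out differently from the demonstrator's, and the demonstrator's later actions may have been reactions to its own luck. There are also no episode boundaries at which the learner's errors are reset.

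**Contributions.** We determine the minimax sample complexity up to universal constants, jointly in $S$, $D$, $\epsilon$ and $\delta$ (Theorems 1 and 2). To our knowledge, no earlier guarantee covers an unrestricted demonstrator observed along a single trajectory.

The algorithm is a finite-memory controller that reads the demonstration backwards. Exploratory data is used only to learn how to reach a given state in $O(D)$ expected steps. The amount needed therefore does not depend on $\epsilon$.

We also show that the minimax *expected* regret from $N$ transitions is $DS/N$, up to a factor $\log^2N$ (Theorem 3). Thus the $\epsilon^{-2}$ term is entirely the price of a guarantee in probability.

## 2 Preliminaries

**Markov Decision Processes.** An MDP has a finite state set $\mathcal S$ of size $S$, a finite action set $\mathcal A$ of size $A$, a transition kernel $P$, and a reward $r:\mathcal S\times\mathcal A\to[0,1]$. Policies may be randomised and history dependent. The average reward of a policy is
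$$\mu^\pi=\liminf_{n\to\infty}\frac1n\,\mathbb E^\pi\Big[\sum_{t=1}^n r(s_t,a_t)\Big].$$
Our bounds hold for every initial state of the learner.

**Diameter and Navigation.** A *navigator of cost $D$* consists of one stationary policy for each goal state, which reaches that goal from every state in expected time at most $D$. One exists exactly when the diameter of the MDP is at most $D$ (Jaksch et al., 2010). We take $D$ to be a positive integer known to the learner.

**Imitation Learning.** A demonstration is a random sequence $s_1,a_1,\dots,s_N,a_N,s_{N+1}$. Our only assumption is that it takes place in the MDP:
$$\Pr(s_{t+1}=s\mid s_1,a_1,\dots,s_t,a_t)=P(s\mid s_t,a_t).\tag{1}$$
The reward is fixed beforehand. The demonstrator may know it, but the learner never observes it. The regret of the learned policy $\pi$ is
$$\mathrm{Reg}=\bar r-\mu^\pi,\qquad \bar r=\frac1N\sum_{t=1}^N r(s_t,a_t).$$

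The benchmark $\bar r$ cannot in general be replaced by $\mathbb E\bar r$ in a high-probability bound. A demonstrator might toss one coin at the outset to decide whether to behave well. In our lower bounds $\bar r$ is non-random, so the two benchmarks coincide there.

**Exploratory Data.** As in Smith et al. (2023), the learner also receives a trajectory of an exploratory policy. This policy has mixing time $t_X$ and gives every state-action pair stationary probability at least $p_{\min}$.

## 3 Imitation Learning by Rewinding and Routing

We first describe the learner as if it could choose the state in which each step begins. A *script* is an infinite sequence of steps $(s,a,s')$, where $(s,a)$ is chosen from the earlier steps and $s'\sim P(\cdot\mid s,a)$. A step is a *jump* if it is the first step or does not begin where its predecessor ended. The navigator turns a script into a policy: before each jump, it drives the MDP to the required state.

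**Rewinding.** We use the following construction twice, so we give it in general form. Let $Q$ be a kernel from $\mathcal Z\times\mathcal A$ to $\mathcal Z\cup\{\bot\}$, where $\mathcal Z$ is finite. A *log* is a sequence $(z_t,a_t,y_t)_{t\le n}$ with two properties:

- given the past up to and including $(z_t,a_t)$, the outcome $y_t$ has law $Q(\cdot\mid z_t,a_t)$;
- $z_{t+1}=y_t$ whenever $t<n$ and $y_t\ne\bot$.

A *run* starts from a state $z$ and a pointer $p\in\{0,\dots,n\}$, and repeats two instructions:

1. Find the largest $t\le p$ with $z_t=z$. If there is none, stop.
2. Play $a_t$, set $p\leftarrow t$, and draw a fresh $z\sim Q(\cdot\mid z_t,a_t)$. If $z=\bot$, stop.

The *entries* of the log are the pairs $(z_{t+1},t)$ with $1\le t<n$ and $y_t=\bot$, together with the pairs $(z,n)$ for $z\in\mathcal Z\setminus\{y_n\}$. A *sweep* consists of one independent run from each entry.

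**Cutting.** Fix $T\ge1$ and draw independent Bernoulli$(1/T)$ variables $\chi_1,\dots,\chi_N$. The *cut log* has $z_t=s_t$, with $y_t=s_{t+1}$ if $\chi_t=0$ and $y_t=\bot$ otherwise. Its kernel is $Q=(1-1/T)P+\delta_\bot/T$. A run is executed in the MDP by stopping with probability $1/T$ after each transition. Its *end state* is the state of the MDP when it stops.

**Routing.** The runs of a sweep can be executed in any order, so we chain them to avoid jumps. Given a pool of entries, a *tour from $s$* starts at $s$. While the pool holds an entry whose state is the current state, the tour removes one such entry, executes its run, and continues from the end state.

> **Algorithm 1: Imitation by Rewinding and Routing**
>
> **Input:** a demonstration, a navigator of cost $D$, and $\delta\in(0,1)$.
>
> 1. Set $u=\log(4/\delta)$ and $T=D\sqrt{1+S/u}$, and form the cut log.
> 2. Let $m(s)$ be the number of entries with state $s$. Set $K=\sum_s m(s)$, $R=16S^3K$ and $F_0=0$.
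> 3. Define a script by the following rounds $i=1,2,\dots$
>    - Fill the pool with $R$ copies of every entry.
>    - *Stage 1.* For each $s$, make $(Rm(s)-F_{i-1}(s))_+$ tours from $s$.
>    - *Stage 2.* For each $s$ in turn, make tours from $s$ until no entry with state $s$ remains.
>    - Let $F_i(s)$ be the number of runs in this round with end state $s$.
>
> **Output:** the policy that executes this script with the navigator. If every run is empty, output any policy.

## 4 Prior Work

**Support Matching.** Wang et al. (2019) reward the learner for remaining on the support of the demonstration. Ciosek (2022) analyses this method under the average reward criterion, and Smith et al. (2023) extend the analysis to batch data. Both analyses require a deterministic, stationary, ergodic expert. They observe that one solver call with a stationary reward cannot handle stochastic experts. Our policy is not of that form.

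**Behavioural Cloning and Inverse RL.** For $n$ independent episodes of length $H$ from a Markov expert, Rajaraman et al. (2020) obtain minimax expected regret $\widetilde\Theta(SH^2/n)$. Foster et al. (2024) treat general policy classes. Distribution matching (Abbeel & Ng, 2004; Syed & Schapire, 2007; Swamy et al., 2022) also averages over independent episodes. Cohen et al. (2022) allow history-dependent demonstrators without resets, but need a realisable model class and online queries to the demonstrator.

**Offline RL.** Zurek et al. (2025) show, for average-reward RL with known rewards, that an essentially bounded amount of data from transient states suffices. Our exploration requirement is in the same spirit. It follows directly from a planning theorem of Li et al. (2024).

**Techniques.** Following pointers backwards through a log is the idea behind the certified policies of Bai et al. (2020). It is related to the non-stationary policies of Scherrer & Lesner (2012). Summing a value table along a trajectory appears in Koenig & Simmons (1993) and Efroni et al. (2019). Controlling variance through squared values is the total variance argument of Azar et al. (2013). Our routing is a stochastic form of the directed postman construction (Edmonds & Johnson, 1973). The $DS/N$ lower bound adapts the missing-mass argument of Rajaraman et al. (2020).

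## 5 Theory of Rewinding and Routing

All proofs are in the appendix.

### 5.1 Theory of Rewinding

Fix a log and a function $g:\mathcal Z\times\mathcal A\to[0,\infty)$. Let $V_p(z)$ be the expected sum of $g$ along a run from $(z,p)$, given the log, and set $V_p(\bot)=0$. Define
$$C(g)=\sum_{\text{entries }(z,p)}V_p(z),\qquad \hat C(g)=\sum_{t=1}^n g(z_t,a_t).$$
Thus $C(g)$ is what a sweep collects in expectation, and $\hat C(g)$ is what the demonstrator collected. The first lemma compares them with no dependence on the number of states.

**Lemma 1.** *Suppose that $V_p(z)\le1$ always holds. Then $\mathbb E\,C(g)=\mathbb E\,\hat C(g)$, and for $|\theta|\le1/8$,*
$$\mathbb E\exp\Big(\theta\big(C(g)-\hat C(g)\big)-8\theta^2\hat C(g)\Big)\le1.\tag{2}$$
*If also $\hat C(g)\le G$ always holds, then for either sign and every $u>0$,*
$$\Pr\Big(\pm\big(C(g)-\hat C(g)\big)>\psi(u)\Big)\le e^{-u},\qquad \psi(u):=6\sqrt{Gu}+16u.\tag{3}$$

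Runs of the cut log have mean length at most $T$. The lemma therefore applies to every $g$ with values in $[0,1/T]$, with $G=N/T$. From now on, $\psi$ refers to this value of $G$.

Let $\bar m(s)$ be the expected number of runs in a sweep with end state $s$, given the cut log. The *imbalance* is
$$I=\sum_s\big(m(s)-\bar m(s)\big)_+.$$

**Lemma 2.** *With probability at least $1-2e^{-u}$, we have $I\le S+2\psi(S+u)$.*

### 5.2 The Cost of Navigation

The next two lemmas show that the learner pays only for the imbalance, and not for every run.

**Lemma 3.** *Suppose that, almost surely, the running average reward of a script tends to a constant $\alpha$, and its running fraction of jumps has limit superior at most a constant $\varphi$. With a navigator of cost $D$, the resulting policy has $\mu^\pi\ge\alpha-D\varphi$.*

**Lemma 4.** *For every cut log with $C(1)>0$, the policy of Algorithm 1 satisfies*
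$$\mu^\pi\ge\frac{C(r)-D(I+1)}{C(1)}.$$

The navigator has to be optimal only up to a constant factor. This is why $\epsilon$ does not enter the exploration requirement.

**Lemma 5.** *If the diameter is at most $D$, then $\widetilde O(Dt_X/p_{\min})$ exploratory transitions yield a navigator of cost $24D$ with probability at least $1-\delta$. The hidden factors are polylogarithmic in $S,A,D,1/p_{\min}$ and $1/\delta$.*

### 5.3 The Minimax Regret

We can now explain the rate at constant confidence. A sweep misjudges a fixed reward by about $\sqrt{T/N}$ per step. Its imbalance is about $S+\sqrt{SN/T}$, and each unit of imbalance costs $D$ steps out of $N$. The two terms involving $T$ balance at $T\approx D\sqrt S$.

**Theorem 1.** *Consider any MDP with a navigator of cost $D$, any reward, and any demonstration satisfying (1). Let $u=\log(4/\delta)$. With probability at least $1-\delta$, Algorithm 1 satisfies*
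$$\mathrm{Reg}\le24\,\big(u(S+u)\big)^{1/4}\sqrt{\frac DN}+\frac{65D(S+u)}{N}.$$
*Consequently, let the diameter be at most $D$, let $\epsilon,\delta\le1/2$, and put $\ell=\log(1/\delta)$. Regret at most $\epsilon$ is attained with probability $1-\delta$ from*
$$O\left(\frac{DS}{\epsilon}+\frac{D\sqrt{\ell(S+\ell)}}{\epsilon^2}\right)$$
*demonstrated transitions and $\widetilde O(Dt_X/p_{\min})$ exploratory transitions.*

The same trade-off binds every learner.

**Theorem 2.** *There are universal constants $c,\delta_0>0$ with the following property. Let $S,D\ge4$, $N\ge1$, $\delta\le\delta_0$ and $\ell=\log(1/\delta)$. For every learner, even one that is given $P$, there are an MDP with at most $S$ states, at most $S+3$ actions and diameter at most $D$, and a demonstrator with non-random $\bar r$, such that*
$$\mathrm{Reg}\ge c\,\min\left\{1,\ \frac{DS}{N}+\big(\ell(S+\ell)\big)^{1/4}\sqrt{\frac DN}\right\}$$
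*with probability greater than $\delta$.*

Hence the number of demonstrated transitions in Theorem 1 is optimal up to a constant for all sufficiently small $\epsilon$ and $\delta$. No amount of exploratory data reduces it.

In expectation, we can dispense with cuts. A sweep is unbiased for both its reward and its length, but the ratio of the two is biased. We correct this by giving each sweep a time slot of fixed length, and filling the unused part with imitation of *earlier* data.

**Theorem 3.** *Given a navigator of cost $D$, there is a learner with a finite-memory policy such that, for every reward and every demonstration of length $N\ge2$ satisfying (1),*
$$\mathbb E\,\mathrm{Reg}=O\left(\frac{DS\log^2N}{N}\right).$$
*For $S,D\ge4$, every learner has worst-case expected regret $\Omega(\min\{1,DS/N\})$, even if it is given $P$.*

**Remark.** For a stationary expert with mixing time $t_E$, the quantity $\bar r$ is within $O(\sqrt{t_E\ell/N})$ of the expert's long-run reward with probability $1-\delta$ (Paulin, 2015). Theorem 1 then also holds for that benchmark, with $O(t_E\ell/\epsilon^2)$ further transitions. This does not improve on Smith et al. (2023) in every instance, since $D$ can be much larger than $t_E$.

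## 6 Conclusions

One trajectory of any demonstrator can be imitated in a communicating MDP, and we have determined the required length up to constants. At constant confidence the minimax regret is of order $DS/N+S^{1/4}\sqrt{D/N}$, capped at one. Our policies use memory, and our guarantees concern their long-run average reward. We leave open the $\log^2N$ gap in Theorem 3 and the optimal guarantee over a short deployment.

## A Proofs

### A.1 Theory of Rewinding

#### A.1.1 Proof of Lemma 1

Write $g_t=g(z_t,a_t)$, and let $\mathbb E_t$ denote expectation given the past up to $(z_t,a_t)$. The function $V_t$ is determined by this past. By the definition of a run, $V_0=0$ and
$$V_t(z)=V_{t-1}(z)\quad(z\ne z_t),\qquad V_t(z_t)=g_t+\mathbb E_tV_t(y_t).\tag{4}$$

Let $f$ be any function with $f(0)=0$. Only one coordinate of $V$ changes at each step, so
$$\sum_{z\in\mathcal Z}f(V_n(z))=\sum_{t=1}^n\big[f(V_t(z_t))-f(V_{t-1}(z_t))\big].$$
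Consider the term $f(V_{t-1}(z_t))$. It vanishes for $t=1$. For $t\ge2$, it equals $f(V_{t-1}(y_{t-1}))$ if $y_{t-1}\ne\bot$, and otherwise $(z_t,t-1)$ is an entry. Rearranging and subtracting $f(V_n(y_n))$ from both sides gives
$$\sum_{\text{entries }(z,p)}f(V_p(z))=\sum_{t=1}^n\big[f(V_t(z_t))-f(V_t(y_t))\big].\tag{5}$$
Taking $f(v)=v$ and using (4) proves that $\mathbb E\,C(g)=\mathbb E\,\hat C(g)$.

Now take $f(v)=\theta v+4\theta^2v^2$, which is $2|\theta|$-Lipschitz on $[0,1]$. The left side of (5) is at least $\theta C(g)$. Let $b_t$ and $\sigma_t^2$ be the conditional mean and variance of $V_t(y_t)$, and put
$$\eta_t=\mathbb E_tf(V_t(y_t))-f(V_t(y_t)).$$
Since $b_t+g_t=V_t(z_t)\le1$,
$$f(b_t+g_t)-f(b_t)\le(\theta+8\theta^2)g_t,\qquad f(b_t)-\mathbb E_tf(V_t(y_t))=-4\theta^2\sigma_t^2.$$
Substituting into (5),
$$\theta C(g)-(\theta+8\theta^2)\hat C(g)\le\sum_t\big(\eta_t-4\theta^2\sigma_t^2\big).$$
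The Lipschitz bound gives $|\eta_t|\le1$ and $\mathbb E_t\eta_t^2\le4\theta^2\sigma_t^2$. As $e^x\le1+x+x^2$ for $|x|\le1$, we obtain $\mathbb E_t\exp(\eta_t-4\theta^2\sigma_t^2)\le1$. Iterating over $t$ proves (2).

Finally, (2) and Markov's inequality show that, for $0<\theta\le1/8$ and either sign,
$$\pm\big(C(g)-\hat C(g)\big)\le8\theta G+u/\theta$$
with probability at least $1-e^{-u}$. If $u\le G/8$, take $\theta=\sqrt{u/(8G)}$, which gives at most $6\sqrt{Gu}$. Otherwise take $\theta=1/8$, which gives at most $16u$. This proves (3). ∎

#### A.1.2 Proof of Lemma 2

We have $I=\max_{U\subseteq\mathcal S}\,(m(U)-\bar m(U))$. Fix $U$ and put $g_U(s,a)=P(U\mid s,a)/T$. A step taken at $(s,a)$ lands in $U$ and triggers the stopping coin with probability $g_U(s,a)$. Hence $\bar m(U)\ge C(g_U)$.

By the definition of the entries,
$$m(U)\le S+\sum_{t=1}^N\beta_t,\qquad \beta_t=\chi_t\mathbf 1\{s_{t+1}\in U\}.$$
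The Bernoulli variable $\beta_t$ has conditional mean $g_U(s_t,a_t)$. For $0\le\theta\le1$, therefore,
$$\mathbb E_t\exp\big(\theta(\beta_t-g_U(s_t,a_t))\big)\le\exp\big(\theta^2g_U(s_t,a_t)\big).$$
So (2) holds for $\theta\ge0$ with $\sum_t\beta_t$ in place of $C(g_U)$, and the upper tail in (3) follows as before. Each of the inequalities
$$\sum_t\beta_t\le\hat C(g_U)+\psi(S+u),\qquad C(g_U)\ge\hat C(g_U)-\psi(S+u)$$
thus fails with probability at most $e^{-S-u}$. A union bound over the $2^S$ sets $U$ completes the proof. ∎

### A.2 The Cost of Navigation

#### A.2.1 Proof of Lemma 3

By the Markov property, inserting navigation does not change the law of the script. Let $U_n$ be the total navigation time before the $n$th script step. The first $n$ real steps contain the first $(n-U_n)_+$ script steps. Their total reward is therefore at least that of the first $n$ script steps, minus $U_n$.

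Moreover, $\mathbb EU_n$ is at most $D$ times the expected number of jumps among the first $n$ script steps. Divide by $n$. Bounded convergence for the rewards and the reverse Fatou lemma for the jumps give the claim. ∎

#### A.2.2 Proof of Lemma 4

Condition on the cut log. Sample in advance an independent run for every copy of every entry in every round, and reveal it when that copy is executed. This does not change the law of the script. Every copy is executed exactly once. Hence the rounds have i.i.d. total rewards, lengths and vectors $F_i$, with means $RC(r)$, $RC(1)$ and $R\bar m$.

Each tour causes at most one jump, so we count tours. Fix a round $i\ge2$, and put
$$b(s)=(Rm(s)-F_{i-1}(s))_+,\qquad \Delta=\|F_i-F_{i-1}\|_1.$$
Let $\mathrm{out}(s)$ and $\mathrm{in}(s)$ count the unexecuted runs of this round that begin and end at $s$, respectively.

*Stage 1* uses $\|b\|_1$ tours. Suppose that $\mathrm{out}(s)>0$ when it finishes. Then no tour has ended at $s$, so the executed runs beginning at $s$ outnumber those ending there by exactly $b(s)$. Consequently
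$$\mathrm{out}(s)-\mathrm{in}(s)=Rm(s)-F_i(s)-b(s)\le F_{i-1}(s)-F_i(s).$$
If instead $\mathrm{out}(s)=0$, then $\mathrm{out}(s)-\mathrm{in}(s)\le0$. The totals of $\mathrm{in}$ and $\mathrm{out}$ agree, so
$$\sum_x(\mathrm{in}(x)-\mathrm{out}(x))_+=\sum_x(\mathrm{out}(x)-\mathrm{in}(x))_+\le\Delta.\tag{6}$$

In *Stage 2*, consider a tour from $s$. If it ends at $s$, it leaves $\mathrm{in}-\mathrm{out}$ unchanged and is the last tour from $s$. If it ends at $s'\ne s$, it raises $\mathrm{in}-\mathrm{out}$ by one at $s$ and lowers it by one at $s'$. Afterwards $\mathrm{out}(s')=0$, so the value at $s'$ is still nonnegative. Such a tour does not increase the sum in (6), and it lowers the part of that sum over $x\ne s$ by one. There are therefore at most $\Delta+1$ tours from each $s$.

In total, the round has at most $\|b\|_1+S(\Delta+1)$ jumps. Each $F_i(s)$ is a sum of independent indicators, and $\sum_s\bar m(s)=K$. Thus
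$$\mathbb E\|F_i-R\bar m\|_1\le\sum_s\sqrt{R\bar m(s)}\le\sqrt{SRK}.$$
By the choice $R=16S^3K$,
$$\mathbb E\big[\|b\|_1+S(\Delta+1)\big]\le RI+4S\sqrt{SRK}=R(I+1).$$
The bound on jumps is a function of $(F_{i-1},F_i)$, so the strong law applies to it along odd and even rounds separately. Lemma 3 now applies with $\alpha=C(r)/C(1)$ and $\varphi=(I+1)/C(1)$. ∎

#### A.2.3 Proof of Lemma 5

We use Theorem 1 of Li et al. (2024). For a $\gamma$-discounted MDP with known rewards in $[0,1]$ and any $0<\xi\le1/(1-\gamma)$, their planner returns a stationary policy that is $\xi$-optimal at every state, with probability at least $1-\delta'$. It requires
$$O\left(\frac{\log\big(SA/((1-\gamma)\xi\delta')\big)}{(1-\gamma)^3\xi^2}\right)$$
independent transitions from each state-action pair.

For each goal, make it absorbing with reward 1, and give all other states reward 0. Take $1-\gamma=1/(4D)$, $\xi=D$ and $\delta'=\delta/(2S)$. The same $k=O(D\log(2SA/\delta))$ samples per pair serve all goals.

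Let $\mathcal T$ be the hitting time of the goal. The value of a policy is $\mathbb E\gamma^{\mathcal T}/(1-\gamma)$, and a shortest-path policy has $\mathbb E\gamma^{\mathcal T}\ge1-(1-\gamma)D=3/4$. The learned policy therefore has $\mathbb E\gamma^{\mathcal T}\ge1/2$ from every state. This gives $\Pr(\mathcal T\le8D)\ge1/2-e^{-2}>1/3$ from every state, and hence $\mathbb E\mathcal T\le24D$.

Along an infinite exploratory trajectory, the first $k$ successors of each pair are independent samples from $P$. By Lemma 4 of Smith et al. (2023), a stretch of
$$O\big(t_Xp_{\min}^{-1}\log(2/p_{\min})\log(SA/\delta'')\big)$$
steps visits every pair with probability at least $1-\delta''$. Take $k$ stretches with $\delta''=\delta/(2k)$, and apply a union bound. ∎

### A.3 Upper Bounds on the Regret

#### A.3.1 Proof of Theorem 1

Apply (3) to $g=r/T$ and to $g=1/T$, and apply Lemma 2. With probability at least $1-4e^{-u}=1-\delta$,
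$$C(r)\ge N\bar r-T\psi(u),\qquad C(1)\le N+T\psi(u),\qquad I\le S+2\psi(S+u).$$
Put $x=(T\psi(u)+D(I+1))/N$ and $y=T\psi(u)/N$. If $\bar r\le x$, then $\mathrm{Reg}\le x$. Otherwise $C(1)\ge C(r)>0$, and Lemma 4 gives
$$\mu^\pi\ge\frac{\bar r-x}{1+y}\ge\bar r-x-y.$$
In both cases,
$$N\cdot\mathrm{Reg}\le2T\psi(u)+2D\psi(S+u)+D(S+1).$$
With $T=D\sqrt{(S+u)/u}$, each of $T\psi(u)$ and $D\psi(S+u)$ is at most
$$6\sqrt{ND}\,\big(u(S+u)\big)^{1/4}+16D(S+u).$$
Since $u\ge1$, the stated inequality follows. For the sample complexity, combine it with Lemma 5, using cost $24D$ and failure probability $\delta/2$ in each. ∎

#### A.3.2 Proof of the Upper Bound in Theorem 3

**Sweeps of a block.** A block of $n$ consecutive demonstrated transitions gives a log on $\mathcal Z=\mathcal S\times\{0,1\}$, with $z_t=(s_t,t\bmod2)$ and $y_t=z_{t+1}$. A run flips its parity bit at every step. It therefore uses strictly decreasing indices and has at most $n$ steps. There are $2S-1$ entries. Lemma 1 applies to every $g$ with values in $[0,1/n]$, conditionally on the demonstration up to the first state of the block.

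Let $\Lambda$ be the realised length of a sweep. Given the log, the runs are independent, and $e^{x/9}\le1+x/8$ on $[0,1]$. Using (2) with $g=1/n$ and $\theta=1/8$,
$$\mathbb E\,e^{\Lambda/(9n)}\le\mathbb E\,e^{C(1/n)/8}\le e^{1/4}.$$
Integrating the resulting tail bound gives
$$\mathbb E(\Lambda-x)_+\le12n\,e^{-x/(9n)}.\tag{7}$$

**The script.** Let $L=\lceil9\log(12N)\rceil$. We may assume $N>L$, since otherwise the claim is trivial. Set $N_0=L$ and
$$n_j=\min\{\lfloor N_{j-1}/L\rfloor,\ N-N_{j-1}\},\qquad N_j=N_{j-1}+n_j,$$
until $N_J=N$. For $j<J$ we have $N_j\ge(1+1/(2L))N_{j-1}$, so $J\le1+3L\log N$. Block $j$ consists of transitions $N_{j-1}+1,\dots,N_j$.

Script 0 repeats one fixed state-action pair. Script $j$ proceeds in periods of exactly $N_j$ steps. Each period begins with a fresh sweep of block $j$, truncated at $N_j$ steps. The rest of the period continues script $j-1$ from where it was last suspended. The learner executes script $J$ with the navigator.

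**Analysis.** Let $\tilde C_j(g)$ be the expected sum of $g$ over the truncated sweep of block $j$, given the demonstration. By induction and the strong law, script $j$ satisfies the hypotheses of Lemma 3 given the demonstration, with $\alpha_0\ge0$, $\varphi_0=1$ and
$$\alpha_j=\frac{\tilde C_j(r)+(N_j-\tilde C_j(1))\,\alpha_{j-1}}{N_j},\qquad \varphi_j=\min\left\{1,\ \frac{2S+(N_j-\tilde C_j(1))\,\varphi_{j-1}}{N_j}\right\}.$$
Here $2S$ accounts for one jump per run and one jump to resume script $j-1$.

Let $\mathcal G_j$ be generated by the demonstration up to $s_{N_j+1}$. Both $\alpha_j$ and $\varphi_j$ are $\mathcal G_j$-measurable. Let $d_j$ be the expected number of steps lost by truncating the sweep of block $j$, given $\mathcal G_{j-1}$. Since $N_j\ge Ln_j$, inequality (7) gives $d_j\le n_j/N$, and so $\sum_jd_j\le1$.

Write $\hat C_j(r)$ for the demonstrated reward in block $j$. By the unbiasedness in Lemma 1,
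$$\mathbb E\big[N_j-\tilde C_j(1)\mid\mathcal G_{j-1}\big]=N_{j-1}+d_j,\qquad \mathbb E\,\tilde C_j(r)\ge\mathbb E\,\hat C_j(r)-\mathbb E\,d_j.$$
It follows that
$$N_j\mathbb E\alpha_j\ge N_{j-1}\mathbb E\alpha_{j-1}+\mathbb E\,\hat C_j(r)-\mathbb E\,d_j,$$
$$N_j\mathbb E\varphi_j\le N_{j-1}\mathbb E\varphi_{j-1}+2S+\mathbb E\,d_j.$$
Summing over $j$ gives $N\mathbb E\alpha_J\ge N\mathbb E\bar r-L-1$ and $N\mathbb E\varphi_J\le L+2SJ+1$. By Lemma 3,
$$\mathbb E\,\mathrm{Reg}\le\frac{(D+1)(L+1)+2DSJ}{N}=O\left(\frac{DS\log^2N}{N}\right).\qquad∎$$

### A.4 Lower Bounds on the Regret

Below, $c$ denotes a positive universal constant that may change between occurrences. In each construction, $P$ is fixed and known, while the reward and the demonstrator are drawn at random. A bound that holds on average then holds for some fixed instance.

For the learner's policy, let $\rho$ be the lexicographically first limit point of its expected time-averaged state-action frequencies. Then $\mu^\pi\le\rho(r):=\sum_{s,a}\rho(s,a)r(s,a)$ for every $r$, and $\rho$ conserves flow:
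$$\sum_a\rho(s',a)=\sum_{s,a}\rho(s,a)P(s'\mid s,a).$$

#### A.4.1 The Term $DS/N$

Let $n=\lfloor(S-1)/3\rfloor$, $d=\lfloor(D-2)/2\rfloor$ and $B=\max\{2N,nd\}$. The MDP has a hub and, for each $i\le n$, three states $o_i$, $(i,0)$ and $(i,1)$.

- At the hub, *wait* moves to each $o_i$ with probability $1/B$, and *go$_i$* moves to $o_i$ with probability $1/d$. Otherwise the state is unchanged.
- At $o_i$, action $b\in\{0,1\}$ leads to $(i,b)$.
- From $(i,b)$, every action returns to the hub with probability $1/d$ and otherwise stays.

Spare actions duplicate these. The diameter is at most $2d+2\le D$.

Draw independent uniform bits $\omega_i$. The reward is 0 for go actions and at the states $(i,1-\omega_i)$, and is 1 elsewhere. The demonstrator starts at the hub, always waits there, and plays $\omega_i$ at $o_i$. Thus $\bar r=1$ and $\mathrm{Reg}\ge0$.

Let $x$ and $y_i$ be the $\rho$-masses of wait and go$_i$ at the hub, and let $y=\sum_iy_i$. Flow conservation gives
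$$\rho(o_i)=\frac xB+\frac{y_i}{d},\qquad \rho((i,0))+\rho((i,1))=d\,\rho(o_i).$$
Therefore
$$1=x+y+(d+1)\left(\frac{nx}{B}+\frac yd\right)\le3(x+y).$$

Let $n'$ be the number of indices $i$ for which the demonstrator never acts at $o_i$. Each $o_i$ is entered with probability at most $N/B\le1/2$. By Markov's inequality, $n'\ge n/4$ with probability at least $1/3$.

Given the demonstration and the learner's policy, the $n'$ unseen bits are uniform. Flipping all of them exchanges the rewarded and unrewarded states at these indices. Hence, with conditional probability at least $1/2$,
$$\mathrm{Reg}\ge y+\frac{n'dx}{2B}\ge\frac{n'd}{2B}(x+y)\ge\frac{n'd}{6B}.$$
We conclude that
$$\Pr\big(\mathrm{Reg}\ge c\min\{1,DS/N\}\big)\ge1/6.\tag{8}$$
Since the regret is nonnegative, this also proves the lower bound in Theorem 3. ∎

#### A.4.2 Proof of Theorem 2

We use one fact about independent uniform signs $\sigma_i$. For any real vector $v$ and any $j$ disjoint groups $B_1,\dots,B_j$ of its coordinates,
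$$\Pr\Big(\sum_i\sigma_iv_i\ge\frac12\sum_{h=1}^j\|v_{B_h}\|_2\Big)\ge\frac12\Big(\frac3{32}\Big)^j.\tag{9}$$
Indeed, the fourth moment of a signed sum is at most three times its squared variance. By the Paley–Zygmund inequality and symmetry, each group contributes at least half its norm with probability at least $3/32$. The remaining coordinates contribute a nonnegative amount with probability at least $1/2$. These events are independent.

**Step 1: the instance.** Fix integers $2\le n\le S$ and $1\le j\le n$. Put $\kappa=\sqrt{n/j}$ and $\tau=\lceil D\kappa\rceil\le2D\kappa$. The states are $1,\dots,n$. Draw independent uniform signs $\sigma_0,\dots,\sigma_n$. The actions at state $i$ are as follows.

| Action | Transition | Reward |
|---|---|---|
| drift | with probability $1/\tau$ redraw the state uniformly, otherwise stay | $(1+\sigma_i)/2$ |
| go$_{i'}$, for $i'\le n$ | with probability $1/D$ move to $i'$, otherwise stay | $0$ |
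| idle$_0$ | stay | $1/2$ |
| idle$_1$ | stay | $(1+\sigma_0)/2$ |

The diameter is at most $D$.

Let $H=\lfloor N/7\rfloor$. As part of the instance, draw $q$ uniformly from $\{H,\dots,5H\}$. The demonstrator starts at a uniform state and drifts for $H$ steps. It then computes $W=\sum_{t\le H}\sigma_{s_t}$ and plays idle$_1$ exactly
$$k=q-\sigma_0W\in[0,6H]$$
times. It plays idle$_0$ for the remaining steps. Its total reward is
$$\frac{N+W+\sigma_0k}{2}=\frac{N+\sigma_0q}{2},$$
which is non-random in each instance.

Let $\mathcal K$ be the event $2H\le k\le4H$. Given the drift path and the signs, each value of $k$ in this range has probability $1/(4H+1)$. So $\Pr(\mathcal K)\ge1/2$. Conditionally on $\mathcal K$, the drift path keeps its law, and the signs are uniform and independent of the whole demonstration.

**Step 2: the learner's trade-off.** Define
$$\nu_i=\frac1N\,\#\{t\le H:s_t=i\},\qquad x_i=\rho(i,\text{drift}),$$
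and let $y$ be the $\rho$-mass of all go actions. Then
$$2\,\mathrm{Reg}\ge y+\sum_{i=1}^n\sigma_i(\nu_i-x_i)+\sigma_0\big(k/N-\rho(\text{idle}_1)\big).\tag{10}$$

For $v\in\mathbb R^n$, let $v^\circ$ be $v$ minus the average of its coordinates. Note that $\|v^\circ\|_1\le2\|v\|_1$. Flow conservation at $i$ says that $x_i^\circ/\tau$ equals the net inflow to $i$ through go actions. Hence $\|x^\circ\|_1\le2\tau y/D\le4\kappa y$, and
$$\|\nu^\circ\|_1\le2\|\nu-x\|_1+4\kappa y.\tag{11}$$

Split the states into $j$ groups of size at most $2\kappa^2$. By Cauchy–Schwarz, the Euclidean norms of $\nu-x$ on these groups sum to at least $\|\nu-x\|_1/(\sqrt2\kappa)$. Condition on $\mathcal K$, the demonstration and the learner's policy, and apply (9) to (10). With conditional probability at least $\frac12(3/32)^j$,
$$2\,\mathrm{Reg}\ge y+\frac{\|\nu-x\|_1}{3\kappa}\ge\frac{\|\nu^\circ\|_1}{6\kappa},$$
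where the last step uses (11). Thus, for every $\zeta>0$,
$$\Pr\Big(\mathrm{Reg}\ge\frac{\zeta}{12\kappa}\Big)\ge\frac14\Big(\frac3{32}\Big)^j\Pr\big(\|\nu^\circ\|_1\ge\zeta\big).\tag{12}$$

**Step 3: fluctuations of the demonstration.** The redraw times divide the drift phase into sojourns with lengths $w_1,w_2,\dots$. Given these lengths, the states $\iota_1,\iota_2,\dots$ of the sojourns are independent and uniform, and
$$N\nu_i^\circ=\sum_hw_h\big(\mathbf 1\{\iota_h=i\}-1/n\big).\tag{13}$$

Divide the drift phase into $\lfloor H/(2\tau)\rfloor$ windows of length $2\tau$. Independently, each window has a redraw in its first half and none in its second half with probability at least $(1-1/e)/4>1/8$. Each such window supplies a distinct sojourn of length at least $\tau$. A binomial variable is at least the integer part of its mean with probability at least $1/2$. So, with probability at least $1/2$, there are at least
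$$M=\lfloor N/(112\tau)\rfloor$$
such long sojourns. When $M\ge1$, we have $M\ge N/(224\tau)$. We draw two consequences.

*(a) If $M\ge2n$, then $\Pr\big(\|\nu^\circ\|_1\ge c\sqrt{n\tau/N}\big)\ge c$.*

The expected absolute value of (13) is convex in each $w_h$ and, by Jensen's inequality, is minimal at $w_h=0$. It is therefore nondecreasing in each $w_h\ge0$. Given $M$ long sojourns, it is at least $\tau\,\mathbb E|Y|$, where $Y$ is a centred $\mathrm{Bin}(M,1/n)$ variable.

The variance $v$ of $Y$ satisfies $v\ge M/(2n)\ge1$, and $\mathbb EY^4\le3v^2+v\le4v^2$. Hölder's inequality gives $\mathbb E|Y|\ge\sqrt v/2$. Summing over $i$,
$$\mathbb E\|\nu^\circ\|_1\ge c\sqrt{n\tau/N}.$$
On the other hand, the indicators of state $i$ at times $t$ and $t'$ have covariance at most $(1-1/\tau)^{|t-t'|}/n$. Hence
$$\mathbb E\|\nu^\circ\|_1^2\le n\sum_i\mathrm{Var}(\nu_i)\le\frac{2n\tau}{N}.$$
The Paley–Zygmund inequality proves (a).

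*(b) If $n=2$ and $1\le j'\le M$, then $\Pr\big(\|\nu^\circ\|_1\ge c\sqrt{j'\tau/N}\big)\ge\frac14(3/32)^{j'}$.*

Here $N\|\nu^\circ\|_1=|\sum_h\pm w_h|$, with independent uniform signs. Apply (9) with $j'$ groups, each containing $\lfloor M/j'\rfloor$ long sojourns. The resulting lower bound on the sum is at least $\frac\tau2\sqrt{j'M/2}$, which proves (b).

**Step 4: choice of parameters.** Let $j_0=\lfloor\ell/3\rfloor$. Then $(3/32)^{j_0}\ge\delta^{4/5}$. For a sufficiently small universal $\delta_0$, we have $j_0\ge\ell/6\ge1$, and all the probabilities below exceed $\delta$. In view of (8), it remains to force regret
$$c\min\Big\{1,\ \big(\ell(S+\ell)\big)^{1/4}\sqrt{D/N}\Big\}.\tag{14}$$

*Case $j_0\le S$.* Take $n=S$ and $j=j_0$. If $N\ge448DS\kappa$, then $M\ge2n$. By (a) and (12), with probability at least $c\delta^{4/5}$,
$$\mathrm{Reg}\ge\frac c\kappa\sqrt{\frac{S\tau}{N}}\ge c\,(Sj_0)^{1/4}\sqrt{\frac DN},$$
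which gives (14). If $N<448DS\kappa$, then $(Sj_0)^{1/4}\sqrt{D/N}\le\sqrt{448}\,DS/N$, so (8) gives (14).

*Case $j_0>S$.* Now (14) is of order $\min\{1,\sqrt{D\ell/N}\}$. Take $n=2$ and $j=1$, so that $D\le\tau\le3D$. If $M=0$, then $N<336D$ and (8) gives constant regret. Otherwise apply (b) and (12) with $j'=\min\{j_0,M\}$. With probability at least $c\delta^{4/5}$,
$$\mathrm{Reg}\ge c\sqrt{j'\tau/N}\ge c\min\big\{1,\sqrt{D\ell/N}\big\}.$$

This establishes (14) in every case. Using whichever of (8) and (14) gives the larger regret proves Theorem 2. ∎
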